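# Two Magnetic Resonance Images Determine the Coil Sensitivities up to Scale in Generic Tissue of Sobolev Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery of magnetic resonance coil sensitivities from three-dimensional images is analyzed for the full Maxwell system in isotropic tissue. The underlying image, the coil currents, the conductivity and the permittivity are all unknown, and no coil is assumed uniform. For any two independent coils and Baire generic tissue of class $H^\nu$, with $\nu$ sufficiently large, the two images are shown to determine the tissue on their support, among all tissues of the same regularity. They also determine both magnetic fields there up to a common constant on each component. If the medium outside the support is known, the sensitivities are determined there as well, and a variational estimate converges to them up to scale. Local uniqueness from two images fails for analytic tissue. With three images, the tissue is given by a universal rational function of finitely many derivatives of the data, whose denominator is generically nonzero.

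## 1 Introduction

An image measured in magnetic resonance imaging has the form $\mathcal U_j=\rho c_j$. Here $c_j$ is the sensitivity of the receiving coil, and the underlying image $\rho$ is common to all coils. Keeling and Bammer [14] estimate a surface coil sensitivity from two such images by minimizing a residual together with a penalty of high order $\nu$. They take the other coil, a body coil, to be uniform, and their convergence theorem requires data on the whole domain. They observe that real data never meet this requirement, and they raise the question of whether incomplete data define a sensitivity at all. As they note, an appeal to analyticity is doubtful because the tissue itself carries sources.

These sources also spoil the uniformity of the body coil. They depend on the electrical properties of the tissue, which are unknown. The question is therefore an inverse problem for Maxwell's equations in which only one component of each magnetic field is seen, and only after multiplication by an unknown function.

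Earlier approaches supply the missing information in several ways. Joint estimation relies on smoothness of the sensitivities [22]. Electrical properties tomography commonly assumes local homogeneity [13] or neglects the longitudinal field [2]. Local homogeneity also underlies the methods of [17] and [20], which introduced the use of several coils to remove unknown common factors. Formulations for inhomogeneous tissue have been studied computationally [9], [21]. When all three field components are known, reconstruction formulas are available [10], [19], and the case of a single component is listed as open in [10]. For scalar equations, sufficiently many quotients of solutions determine the coefficients up to a gauge [5]. However, a sensitivity in inhomogeneous tissue does not in general satisfy a closed second order equation.

In this work, the two images used in [14] are shown to suffice for generic tissue. No field component is neglected, no boundary values are used, and the coils are arbitrary. The mechanism is as follows. At each point there is a direction in which rapid variations of the tissue leave no leading order trace on the quotient of the images. Generic tissue of class $H^\nu$ is rough enough to reveal this direction. Once the direction is known, the problem is overdetermined and can be solved algebraically.

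The result has the following limits. Genericity is meant in the sense of Baire, and competing tissues must also be locally of class $H^\nu$. The required order $\nu$ and the rational formulas are shown to exist but are not computed. No stability estimate is claimed for two images.

The model and the main theorems are given in Section 2. The algebraic reconstruction is derived in Section 3, and the necessary properties of generic tissue are established in Section 4. Section 5 contains the uniqueness proofs and examples showing that genericity is needed. Applications to variational estimation and to electrical properties tomography follow in Section 6, and Section 7 gives a summary.

## 2 Formulation

In this section, the model is defined and the main results are stated. Let $\kappa=\omega^2\mu_0\varepsilon+i\omega\mu_0\sigma$, where $\omega$ is the frequency, $\mu_0$ the constant permeability, $\varepsilon$ the permittivity and $\sigma$ the conductivity. After the electric field is rescaled, Maxwell's equations away from the coils are:

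$$\nabla\times \mathbf E=\mathbf H,\qquad \mathbf J:=\nabla\times \mathbf H=\kappa \mathbf E. \tag{2.1}$$

All dot products are bilinear. Put $e=(1,i,0)$ and $e_z=(0,0,1)$, and write $V_e=e\cdot V$ and $\partial_e=e\cdot\nabla$. With the static field along the $z$-axis, a sensitivity is a circular component of the field which the coil would generate [12]:

$$c_j=e\cdot \mathbf H_j,\qquad \mathcal U_j=\rho c_j. \tag{2.2}$$

Let $\Sigma$ be a finite union of disjoint smooth closed surfaces. Let the tissue region $G$ be a nonempty union of bounded components of $\mathbb R^3\setminus\Sigma$, and let $\Omega\supset\bar G$ be a bounded, connected Lipschitz domain. A *tissue* is an element of

$$\mathcal K=\{\kappa\in H^\nu(G):\ \inf\Re\kappa>0,\ \inf\Im\kappa>0\},$$

extended outside $G$ by the constant $\kappa_0>0$ of air. Thus jumps across $\Sigma$ are permitted. The set $\mathcal K$ is open and convex. A subset is *residual* if it contains a countable intersection of dense open sets. Throughout, $\nu\ge\nu_0$, where $\nu_0\ge5$ is an absolute constant specified in Section 3.

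Three standard facts are used.

*Solvability* [6], [18]. For each compactly supported $I\in L^2$, the equation $\nabla\times\nabla\times \mathbf E-\kappa \mathbf E=I$ has a unique outgoing solution $\mathbf E[I]$, which depends continuously on $I$ in $L^2_{\rm loc}$. It satisfies the reciprocity relation $\int \mathbf E[I]\cdot I'=\int \mathbf E[I']\cdot I$. By a Neumann series, it is holomorphic in $\kappa$ with respect to the uniform norm, and its derivative in the direction $\phi$ is $\mathbf E[\phi \mathbf E]$.

*Regularity.* If $\kappa\in H^\nu_{\rm loc}$ has no zeros, then $L^2_{\rm loc}$ solutions of (2.1) satisfy

$$\Delta \mathbf H+\kappa \mathbf H+\nabla\kappa\times \mathbf E=0. \tag{2.3}$$

Hence $\mathbf H\in H^{\nu+1}_{\rm loc}$ and $\mathbf E\in H^\nu_{\rm loc}$, with the usual interior estimates.

*Unique continuation.* For $\kappa\in\mathcal K$, a solution on a connected open set vanishes identically if it vanishes on a ball. Away from $\Sigma$, this follows from (2.3) and [3]. A solution vanishing on one side of $\Sigma$ also solves (2.1) with the coefficient extended from the other side, so the conclusion passes across $\Sigma$.

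A *coil* is a current $I_j\in L^2$ with compact support outside $\bar\Omega$, and $\mathbf E_j=\mathbf E[I_j]$. Coils are *independent* if their fields are linearly independent on $\Omega$. This property does not depend on the tissue, since a field vanishing on $\Omega$ is unaffected by it. The main result is the following.

**Theorem 2.1** *For any two independent coils, there is a residual set $\mathcal G\subset\mathcal K$ with the following property. Let $\kappa\in\mathcal G$, let $S\subset G$ be open and nonempty, and let $\rho\neq0$ almost everywhere in $S$. Suppose that $\tilde\kappa\in H^\nu_{\rm loc}(S)$ has no zeros, that $(\tilde{\mathbf E}_j,\tilde{\mathbf H}_j)$ solve (2.1) in $S$ with coefficient $\tilde\kappa$, and that for some function $\tilde\rho$,*

$$\tilde\rho\tilde c_j=\rho c_j\quad\text{a.e. in }S,\qquad j=1,2.$$

*Then $\tilde\kappa=\kappa$ in $S$, and on each component of $S$ there is a constant $\gamma\ne0$ with $\tilde{\mathbf H}_j=\gamma\mathbf H_j$ for $j=1,2$. If the competing fields solve (2.1) throughout $\Omega$, with $\tilde\kappa=\kappa$ outside $S$, then these identities hold throughout $\Omega$ with a single constant.*

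In particular, $\tilde\rho=\rho/\gamma$ almost everywhere that the images do not both vanish. The constant is unavoidable. A single image cannot suffice, since any other nonvanishing sensitivity can be compensated by a change of $\rho$. With three images, there is a local formula.

**Theorem 2.2** *There are a universal polynomial $Q$ and a universal vector of polynomials $P$, in finitely many derivatives of $c_2/c_1$ and $c_3/c_1$, such that any three solutions of (2.1) with a common nonvanishing $\kappa\in H^\nu_{\rm loc}$ satisfy*

$$Q\,\big(\kappa,\ \nabla c_1/c_1,\ \mathbf H_1/c_1\big)=P\qquad\text{wherever }c_1\ne0.$$

*For any three independent coils and any $\boldsymbol x_0\in G$, both $c_1$ and $Q$ are nonzero at $\boldsymbol x_0$ for a dense open set of tissues.*

Since $c_j/c_1=\mathcal U_j/\mathcal U_1$, the condition $Q\ne0$ involves only the data. Where it holds, the reconstructed quantities are locally Lipschitz functions of finitely many derivatives of the quotients.

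## 3 Algebraic Analysis

In this section, the unknowns are expressed through the quotient of two images and one auxiliary function. Principal symbols of linearized problems with internal data are used in [4] and [15] to study ellipticity. Differential algebra is used in [7] to identify constant parameters. Here the two ideas are combined to treat unknown functions in the nonlinear problem.

The system (2.1) is equivalent to:

$$\begin{aligned}
\mathbf H_z&=\partial_x\mathbf E_y-\partial_y\mathbf E_x,&\quad \mathbf E_z&=\kappa^{-1}(\partial_x\mathbf H_y-\partial_y\mathbf H_x),\\
\partial_z\mathbf E_x&=\partial_x\mathbf E_z+\mathbf H_y,& \partial_z\mathbf H_x&=\partial_x\mathbf H_z+\kappa \mathbf E_y,\\
\partial_z\mathbf E_y&=\partial_y\mathbf E_z-\mathbf H_x,& \partial_z\mathbf H_y&=\partial_y\mathbf H_z-\kappa \mathbf E_x.
\end{aligned} \tag{3.1}$$

Regard as independent indeterminates all $\partial^\alpha\kappa$ and, for each coil, all derivatives $\partial_x^k\partial_y^l$ of $\mathbf E_x,\mathbf E_y,\mathbf H_x,\mathbf H_y$. The latter are called *field variables*. Let $\mathcal R$ be the resulting complex polynomial ring with $\kappa^{-1}$ adjoined, and let $K$ be its field of fractions. The formulas (3.1), differentiated in $x$ and $y$, define a derivation $\partial_z$ commuting with $\partial_x$ and $\partial_y$. Then (2.1) and (2.3) hold in $K$. A *differential subfield* is one which contains $\mathbb C$ and is closed under these three derivations.

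Next, (2.1) is linearized in the formal direction $\kappa\exp(\xi\cdot\boldsymbol x)$. Consider series $\sum_{m\le m_0}a_m$, where $a_m\in K(\xi)$ is homogeneous of degree $m$ in $\xi=(\xi_x,\xi_y,\xi_z)$. Let $O_m$ denote terms of degree at most $m$. Put $|\xi|^2=\xi\cdot\xi$ and $D=\xi+\nabla$. For each coil, the equation

$$-(D\cdot D)\dot{\mathbf E}-D(\kappa^{-1}\nabla\kappa\cdot\dot{\mathbf E})-\kappa\dot{\mathbf E}=\kappa \mathbf E+D\big(\kappa^{-1}D\cdot(\kappa \mathbf E)\big) \tag{3.2}$$

has a unique series solution. It is found recursively, since the leading part of the operator is multiplication by $-|\xi|^2$. Its first term is $-\xi(\xi\cdot \mathbf E)/|\xi|^2$.

With $s=\kappa^{-1}D\cdot(\kappa\dot{\mathbf E}+\kappa \mathbf E)$, equation (3.2) reads $D\times D\times\dot{\mathbf E}-Ds=\kappa(\dot{\mathbf E}+\mathbf E)$. Applying $D\cdot$ gives $-(D\cdot D)s=\kappa s$, and comparison of leading terms gives $s=0$. Thus $\dot{\mathbf H}=D\times\dot{\mathbf E}$ and $\dot{\mathbf J}=\kappa(\dot{\mathbf E}+\mathbf E)$ satisfy $D\times\dot{\mathbf H}=\dot{\mathbf J}$, and hence $-(D\cdot D)\dot{\mathbf H}=D\times\dot{\mathbf J}$. Consequently:

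$$\dot{\mathbf J}=\Pi \mathbf J+O_{-1},\qquad \dot{\mathbf H}=-\frac{\xi\times \mathbf J}{|\xi|^2}+O_{-2},\qquad\text{where}\quad \Pi V=V-\frac{\xi(\xi\cdot V)}{|\xi|^2}. \tag{3.3}$$

Define a derivation $g\mapsto\dot g$ from $K$ into the series by sending $\partial^\alpha\kappa$ to $D^\alpha\kappa$, and each field variable to the corresponding $D$-derivative of $\dot{\mathbf E}$ or $\dot{\mathbf H}$. Since these series satisfy the linearization of (3.1), the notation is consistent and

$$(\partial_kg)^{\textstyle\cdot}=D_k\dot g,\qquad k=x,y,z.$$

Indeed, the difference of the two sides is a derivation vanishing on the generators. When $\dot g\neq0$, let $\langle g\rangle$ denote its leading term.

**Lemma 3.1** *Let $F\subset K$ be a differential subfield, and let $g,h\in F$ with $\dot g,\dot h\ne0$. Then $\langle g\rangle/\langle h\rangle\in F(\xi)$.*

*Proof:* By (2.3), all derivatives of $\mathbf H_j$ up to order $d$ are rational in those having at most one differentiation in $z$ and in the derivatives of $\kappa$ up to order $d$. Therefore the derivatives of $g$ and $h$ up to order $d$ lie in a field generated by $d^3/6+O(d^2)$ elements. There are $2\binom{d+3}{3}\sim d^3/3$ such derivatives, so for large $d$ they satisfy a nonzero polynomial relation over $\mathbb C$.

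Choose a relation of least total degree. Applying the dot derivation gives

$$A(D)\dot g+B(D)\dot h=0,$$

where the coefficients of $A,B\in F[\xi]$ are the values of the partial derivatives of the relation. By minimality, they do not all vanish. If $A\ne0$ has top homogeneous part $A_*$, then $A(D)\dot g$ has leading term $A_*(\xi)\langle g\rangle\ne0$, and likewise for $B$. Hence both polynomials are nonzero, and $\langle g\rangle/\langle h\rangle=-B_*/A_*$. ■

For two coils, define:

$$q=\frac{c_2}{c_1},\qquad b=\frac{\nabla c_1}{c_1},\qquad M=\frac{\mathbf J_1}{c_1},\qquad V=\frac{\mathbf J_2-q\mathbf J_1}{c_1},\qquad f=\frac{V_z}{V_e}.$$

Direct calculation and (3.3) give:

$$V\times e=i(V_e\,e_z-V_z\,e),\qquad \langle q\rangle=-\frac{\xi\cdot(V\times e)}{|\xi|^2}. \tag{3.4}$$

Thus $f$ records the directions $\xi$ in which the leading response of $q$ vanishes.

**Theorem 3.2** *The differential subfield $F$ generated by $q$ and $f$ contains $\kappa$ and all components of $b$, $\mathbf H_1/c_1$ and $\mathbf H_2/c_1$.*

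*Proof:* The identity $K[\xi]\cap F(\xi)=F[\xi]$ is used throughout.

*Step 1: recovery of $V$.* By (3.3), $\dot V=\Pi V+O_{-1}$. Therefore

$$\langle f\rangle=-\frac{(\xi\cdot V)(V_e\xi_z-V_z\xi_e)}{|\xi|^2V_e^2},\qquad \frac{\langle f\rangle}{\langle q\rangle}=\frac{\xi\cdot V}{iV_e^2}.$$

Lemma 3.1 gives $V/V_e^2\in F^3$. Taking the product with $e$ gives $1/V_e\in F$, so $V\in F^3$. Now $\langle q\rangle\in F(\xi)$, and another use of Lemma 3.1 shows:

$$g\in F,\ \dot g=O_0\quad\Longrightarrow\quad\text{the term of degree zero in $\dot g$ lies in }F(\xi). \tag{3.5}$$

*Step 2: recovery of $b$ and $M$.* Using $\mathbf J_j\times e=\partial_e\mathbf H_j-\nabla c_j$, set

$$B=b+M\times e=\frac{\partial_e\mathbf H_1}{c_1},\qquad C=\nabla q+V\times e=\frac{\partial_e\mathbf H_2-q\,\partial_e\mathbf H_1}{c_1}.$$

Note that $C\in F^3$. Since $\mathbf J_j$ and $\partial_e\mathbf H_j$ are divergence free,

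$$g:=b\cdot V+\nabla q\cdot M=-\nabla\cdot V\in F,\qquad b\cdot C+\nabla q\cdot B=-\nabla\cdot C\in F. \tag{3.6}$$

The terms of degree zero in $\dot b$, $(\nabla q)^{\textstyle\cdot}$ and $\dot M$ are, respectively, $-\xi\,(\xi\cdot(M\times e))/|\xi|^2$, $\xi\langle q\rangle$ and $\Pi M$. Hence

$$\dot g=g-\frac{(\xi\cdot V)(\xi\cdot B)+(\xi\cdot M)(\xi\cdot C)}{|\xi|^2}+O_{-1}.$$

By (3.5), the quadratic form in the numerator has coefficients in $F$. Together with the second relation in (3.6), this gives a linear system over $F$ for $(B,M)$.

The field variable $\partial_x^2\mathbf E_{2,y}$ occurs in $C_z$ but not in $C_x$, $C_y$ or $V$. Thus $C\cdot C\ne0$, and $C$ is not parallel to $V$. For a solution of the homogeneous system, unique factorization therefore forces $(B,M)=(-tC,tV)$ for some $t\in K$. The remaining equation becomes

$$0=(B-M\times e)\cdot C+\nabla q\cdot B=-2t\,C\cdot C,$$

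so $t=0$. The system thus has a unique solution, which must lie in $F^6$. Hence $b,M\in F^3$.

*Step 3: recovery of $\kappa$.* Put $N=\kappa \mathbf H_1/c_1$. The identity $\mathbf J\cdot\nabla\times \mathbf J=\kappa\,\mathbf J\cdot \mathbf H$, which is the basis of [19], gives

$$h:=M\cdot N=M\cdot\nabla\times M\in F.$$

Since $\dot N=N+O_{-1}$,

$$\dot h=2h-\frac{(\xi\cdot M)(\xi\cdot N)}{|\xi|^2}+O_{-1}.$$

By (3.5), $N\in F^3$. Therefore $\kappa=e\cdot N\in F$ and $\mathbf H_1/c_1\in F^3$. Finally, $\mathbf H_2/c_1=(\nabla+b)\times((V+qM)/\kappa)\in F^3$. ■

Taking a common denominator gives polynomials $Q_0$ and $P_0$ in the derivatives of $q$ and $f$ such that

$$Q_0\,\big(\kappa,\ b,\ \mathbf H_1/c_1,\ \mathbf H_2/c_1\big)=P_0,\qquad Q_0\ne0\text{ in }K. \tag{3.7}$$

This is an identity in $\mathcal R[c_1^{-1},V_e^{-1}]$, and it involves finitely many differentiations of (3.1). It therefore holds for every sufficiently smooth solution wherever $c_1\ne0$ and $V_e\ne0$. Fix $\nu_0$ so large that all these differentiations are classical for $\kappa\in H^{\nu_0}_{\rm loc}$, both in (3.7) and in its three variants used for Theorems 2.2 and 6.2.

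## 4 Analysis of Generic Tissue

In this section, two generic properties are established. The first ensures that the denominator in (3.7) is nonzero for prescribed coils. The second will allow $f$ to be recovered from $q$.

**Lemma 4.1** *Let $A$ be a ball with $\bar A\subset G$, and let $\kappa\in\mathcal K$ be smooth in $A$. Suppose that currents $I_1,\dots,I_n$ vanish in $A$ and that their fields are linearly independent on $A$. Then for some tissue $\kappa+\phi$ with $\phi\in C_0^\infty(A)$, the products $\mathbf E_j\cdot \mathbf E_k$, $j\le k$, are linearly independent on $A$.*

*Proof:* Only tissues of the stated form are considered. The fields stay independent, because a combination vanishing on $A$ is unaffected by $\phi$.

For $w\in C_0^\infty(A)^3$, the field $Tw=\mathbf E[\kappa w]$ solves the elliptic system (3.2) with $D,\dot{\mathbf E},\mathbf E$ replaced by $\nabla,Tw,w$. A parametrix shows that $T$ is a classical pseudodifferential operator on $A$, the remainder being smoothing by reciprocity and interior regularity. Its order is zero and its principal symbol is $t(\eta)=-\eta\eta^{\rm T}/|\eta|^2$. The operator $\nabla\times T$ has order $-1$, since $-\Delta(\nabla\times Tw)=\nabla\times(\kappa Tw+\kappa w)$. If the derivatives of $w$ of order less than $m$ vanish at $\boldsymbol x$, the symbol expansion [11, §18.1] gives, as $\tau\to\infty$:

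$$e^{-i\tau\eta\cdot\boldsymbol x}\,T(e^{i\tau\eta\cdot(\,\cdot\,)}w)(\boldsymbol x)=(i\tau)^{-m}\sum_{|\alpha|=m}\partial^\alpha t(\eta)\frac{\partial^\alpha w(\boldsymbol x)}{\alpha!}+O(\tau^{-m-1}). \tag{4.1}$$

Choose a tissue for which the span of the products has maximal dimension, and suppose that they are dependent. Select a basis among them, and test functions in $C_0^\infty(A)$ whose pairing with this basis is invertible. By maximality, the same products form a basis for all nearby tissues. Cramer's rule then gives a symmetric matrix $(a_{jk})\neq0$ with $\sum a_{jk}\mathbf E_j\cdot \mathbf E_k=0$ on $A$. Its entries are rational functions of the integrals of the products against the test functions.

To *vary* an identity will mean to differentiate it with respect to the tissue in the direction $\kappa\chi e^{i\tau\eta\cdot\boldsymbol x}$, where $\chi\in C_0^\infty(A)$ equals one near the point considered. The variation of $\mathbf E_j$ is $T(\chi e^{i\tau\eta\cdot\boldsymbol x}\mathbf E_j)$. The variations of the integrals, and hence of $a_{jk}$, decay faster than every power of $\tau$. Define

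$$\Gamma(\boldsymbol y,\boldsymbol x)=\sum a_{jk}\mathbf E_j(\boldsymbol y)\mathbf E_k(\boldsymbol x)^{\rm T}=\Gamma(\boldsymbol x,\boldsymbol y)^{\rm T}.$$

Varying $\operatorname{tr}\Gamma(\boldsymbol x,\boldsymbol x)=0$ gives $\eta^{\rm T}\Gamma(\boldsymbol x,\boldsymbol x)\eta=0$ for all real $\eta$. Thus $\Gamma$ vanishes on the diagonal for all nearby tissues.

Fix any such tissue. Independence of the fields gives $\Gamma\not\equiv0$. The columns of $\Gamma(\cdot,\boldsymbol x)$ satisfy $|\Delta \mathbf E|\le C(|\mathbf E|+|\nabla \mathbf E|)$ locally, so they vanish identically if they vanish to infinite order [3]. Let $m\ge1$ be the least order of vanishing of $\Gamma(\cdot,\boldsymbol x)$ at $\boldsymbol x$, taken over $\boldsymbol x\in A$. At a point attaining it, write

$$\Gamma(\boldsymbol x+h,\boldsymbol x)=L(h)+O(|h|^{m+1}),$$

where $L\not\equiv0$ is a homogeneous polynomial of degree $m$. The leading parts of Maxwell's equations show that its columns are harmonic and divergence free. The symmetry of $\Gamma$ and the minimality of $m$ give $L^{\rm T}=(-1)^mL$.

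Now vary $\Gamma(\boldsymbol x,\boldsymbol x)=0$. If $L=\sum L_\alpha h^\alpha$, then by (4.1) the symmetric part of $\sum\partial^\alpha t(\eta)L_\alpha$ vanishes for $\eta\neq0$. Its inverse Fourier transform is therefore a polynomial. Away from the origin, the inverse transform of $t$ is a nonzero multiple of $W(h)/|h|^5$, where $W=3hh^{\rm T}-|h|^2\,\mathrm{Id}$. Since $|h|^5$ is not a rational function, it follows that

$$WL+L^{\rm T}W=0. \tag{4.2}$$

The eigenvalues of $W$ are $2|h|^2,-|h|^2,-|h|^2$, and no two sum to zero. For even $m$, (4.2) would give $L=0$. So $m$ is odd, and $L$ is antisymmetric and commutes with $hh^{\rm T}$. Hence $Lh=0$, and $L(h)v=p(h)\,h\times v$ for a polynomial $p$. The divergence condition makes $p$ radial, so it is a multiple of $|h|^{m-1}$. Finally,

$$\Delta(|h|^{m-1}h)=(m-1)(m+2)|h|^{m-3}h$$

forces $m=1$.

Thus, for every nearby tissue, $\Gamma(\boldsymbol x+h,\boldsymbol x)v=p(\boldsymbol x)\,h\times v+O(|h|^2)$ with a function $p\not\equiv0$. Taking the curl in $h$ gives

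$$\sum a_{jk}\mathbf H_j\mathbf E_k^{\rm T}=-2p\,\mathrm{Id}.$$

The variation of the left side must again be a scalar matrix. It equals $-2p\,t(\eta)e^{i\tau\eta\cdot\boldsymbol x}+O(\tau^{-1})$, and $t(\eta)$ has rank one. Therefore $p\equiv0$, a contradiction. ■

The next proof combines this lemma with the usual duality argument for Runge approximation; see [1].

**Lemma 4.2** *Let independent coils, a point $\boldsymbol x_0\in G$ and a nonzero $R\in\mathcal R$ be given. Suppose that $R$ involves derivatives of order at most $\nu-2$. Then $R(\boldsymbol x_0)\ne0$ for a dense open set of tissues.*

*Proof:* The value $R(\boldsymbol x_0)$ is holomorphic on the connected set $\mathcal K$, so it suffices to find one tissue for which it is nonzero. First choose $\kappa$, smooth in $G$, whose derivatives at $\boldsymbol x_0$ leave $R$ a nonzero polynomial in the field variables. Let $\Lambda_1,\dots,\Lambda_l$ be the distinct derivative evaluations at $\boldsymbol x_0$ which occur, so that this is a polynomial in the numbers $\Lambda_k(\mathbf E_j)$.

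The functionals $\Lambda_k$ are independent on germs of solutions. Indeed, any values of the field variables define a formal power series solution through (3.1). By Borel's lemma, this is the Taylor series of a smooth field $\mathbf E^0$, whose residual $r=\nabla\times\nabla\times \mathbf E^0-\kappa \mathbf E^0$ vanishes to infinite order at $\boldsymbol x_0$. Let $\chi_\delta$ be a cutoff at scale $\delta$ equal to one near $\boldsymbol x_0$. Then $\chi_\delta r\to0$ in $C^\infty$. The fields $\mathbf E^0-\mathbf E[\chi_\delta r]$ solve the equation near $\boldsymbol x_0$ and approach the prescribed values.

Choose a ball $A'$ about $\boldsymbol x_0$, with closure in $G$, so small that the $\Lambda_k$ are independent on solutions defined near $\bar A'$. By interior regularity and the Hahn–Banach theorem, there are $I_k'\in L^2(A')$ with $\Lambda_k(\mathbf E)=\int \mathbf E\cdot I_k'$ for these solutions. Let $A$ be a ball with closure in $G\setminus\bar A'$.

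The fields $\mathbf E_j$ and $\mathbf E[I_k']$ are jointly independent on $A$. For if $\sum\alpha_j\mathbf E_j+\sum\beta_k\mathbf E[I'_k]$ vanishes there, it vanishes on $\Omega\setminus\bar A'$ by unique continuation. Integration by parts shows that $\sum\beta_k\Lambda_k$ annihilates all solutions near $\bar A'$. Hence $\beta=0$, and then $\alpha=0$.

For $\phi\in C_0^\infty(A)$, reciprocity shows that the derivative of $\Lambda_k(\mathbf E_j)$ in the direction $\phi$ is $\int\phi\,\mathbf E_j\cdot \mathbf E[I_k']$. By Lemma 4.1, these functionals of $\phi$ are independent after a change of the tissue in $A$. Further changes in $A$ therefore make the array $(\Lambda_k(\mathbf E_j))$ fill an open set, while $\kappa$ stays fixed near $\boldsymbol x_0$. The polynomial cannot vanish on that set. ■

For the second property, associate with a tissue the vector field

$$Z=(c_1\mathbf E_2-c_2\mathbf E_1)\times e. \tag{4.3}$$

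Let $A$ be a ball with center $\boldsymbol x_0$ and closure in $G$. Define $\mathcal F(A,n)$ as the set of tissues for which there are a real unit vector $\eta$, a vector field $X$ and functions $\lambda,r$, the last three of norm at most $n$ in $H^\nu(A)$, such that

$$Z\cdot\nabla\kappa=X\cdot\nabla\lambda+r\ \text{ in }A,\qquad X(\boldsymbol x_0)\cdot\eta=0,\qquad |Z(\boldsymbol x_0)\cdot\eta|\ge1/n. \tag{4.4}$$

The use of category to exclude solutions of a first order equation goes back to Lewy [16]. The obstruction here is a logarithmic divergence.

**Lemma 4.3** *Each set $\mathcal F(A,n)$ is nowhere dense in $\mathcal K$.*

*Proof:* Take $\boldsymbol x_0=0$, and suppose that the closure contains a neighborhood of $\kappa_*$. Choose $\phi\in C_0^\infty(\mathbb R^3)$, small in $H^\nu$, with $\int\phi\ne0$. Put $\phi_k(\boldsymbol x)=k^{3/2-\nu}\phi(k\boldsymbol x)$. Since $\|\phi_k\|_{H^\nu}\le\|\phi\|_{H^\nu}$, there are $\kappa_k\in\mathcal F(A,n)$ with

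$$\|\kappa_k-\kappa_*-\phi_k\|_{H^\nu(G)}\to0.$$

Let $Z_k,X_k,\lambda_k,r_k,\eta_k$ be the corresponding quantities in (4.4). The tissues converge uniformly and are bounded in $H^\nu$, so $Z_k$ is bounded in $H^\nu(A)$. Along a subsequence, $Z_k(0)\to Z_*$, $X_k(0)\to X_*$ and $\eta_k\to\eta$, with

$$X_*\cdot\eta=0,\qquad Z_*\cdot\eta\ne0.$$

Choose $\alpha$ with $|\alpha|=\nu-1$ and $\eta^\alpha\ne0$. Differentiating (4.4) gives

$$Z_k\cdot\nabla\partial^\alpha\kappa_k=X_k\cdot\nabla\partial^\alpha\lambda_k+s_k. \tag{4.5}$$

By the Leibniz rule and Sobolev embedding, $s_k$ is bounded in $H^1(A)$ and hence precompact in $L^2(A)$.

Extend functions by zero outside $A$, and apply the $L^2$ isometry $T_kw(\boldsymbol y)=k^{-3/2}w(\boldsymbol y/k)$. It sends any precompact sequence to a weakly null sequence. Thus $T_ks_k\rightharpoonup0$ and $T_k\nabla\partial^\alpha\kappa_k\rightharpoonup\nabla\partial^\alpha\phi$. Along a further subsequence, $T_k\nabla\partial^\alpha\lambda_k$ converges weakly to a curl free field $w\in L^2(\mathbb R^3)^3$. Since $Z_k$ and $X_k$ are uniformly Lipschitz, (4.5) yields

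$$Z_*\cdot\nabla\partial^\alpha\phi=X_*\cdot w.$$

As $\hat w(\xi)$ is parallel to $\xi$, it follows that

$$|Z_*\cdot\xi|\,|\xi^\alpha|\,|\hat\phi(\xi)|=|X_*\cdot\xi|\,|\hat w(\xi)|/|\xi|.$$

For small $t>0$, the left side is bounded below by a positive constant near $t\eta$. Also, $|X_*\cdot\xi|\le C\operatorname{dist}(\xi,\mathbb R\eta)$. Hence the reciprocal distance to the line $\mathbb R\eta$ is square integrable near $t\eta$. This is false in three dimensions. ■

## 5 Uniqueness and Its Limits

In this section, the main theorems are proved, and their exceptional sets are shown to be nonempty.

*Proof of Theorem 2.1:* Multiply $Q_0$ by sufficiently high powers of $c_1$ and $c_1^2V_e$. This gives a nonzero $R\in\mathcal R$ whose nonvanishing at a point implies that of $c_1$, $V_e$ and $Q_0$. Let $\mathcal G$ consist of the tissues for which $R\ne0$ at every rational point of $G$, and which lie in no set $\mathcal F(A,n)$ with $A$ of rational center and radius. By Lemmas 4.2 and 4.3, $\mathcal G$ is residual.

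Let $\kappa\in\mathcal G$. The set where $c_1\neq0$ is open and dense in $S$, and $\tilde\rho\tilde c_1=\rho c_1\ne0$ almost everywhere on it. Thus $S'=\{\boldsymbol x\in S:c_1\tilde c_1\ne0\}$ is open and dense in $S$, and $\tilde q=q$ on $S'$. From (2.3),

$$\nabla\cdot(c_1^2\nabla q)=c_1\Delta c_2-c_2\Delta c_1=-Z\cdot\nabla\kappa.$$

The same equation holds for the competing fields. Eliminating $\Delta q$ gives

$$Z\cdot\nabla\kappa=(c_1/\tilde c_1)^2\,\tilde Z\cdot\nabla\tilde\kappa+2c_1^2(\tilde b-b)\cdot\nabla q\qquad\text{in }S'. \tag{5.1}$$

Since the sensitivities belong to $H^{\nu+1}_{\rm loc}$, this has the form of the equation in (4.4), with $X,\lambda,r\in H^\nu_{\rm loc}(S')$.

Let $\boldsymbol x_0\in S'$ be rational. By the definition of $\mathcal G$, every real $\eta$ with $\tilde Z(\boldsymbol x_0)\cdot\eta=0$ also satisfies $Z(\boldsymbol x_0)\cdot\eta=0$. Since $Z=\kappa^{-1}c_1^2\,V\times e$ is nonzero at $\boldsymbol x_0$, so is $\tilde Z$. A nonzero $\eta$ of this kind exists, because it is subject to only two real equations. By (3.4), $Z$ and $\tilde Z$ lie in the complex plane spanned by $e$ and $e_z$, and no nonzero real vector annihilates this plane. Hence $Z(\boldsymbol x_0)$ and $\tilde Z(\boldsymbol x_0)$ are parallel. Therefore $\tilde V_e\ne0$ and $\tilde f=f$ at $\boldsymbol x_0$.

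This holds at all rational points of $S'$, so by continuity $\tilde f=f$ near each of them. There, (3.7) applies to both solutions with the same $P_0$ and the same $Q_0\ne0$. It gives

$$\tilde\kappa=\kappa,\qquad\nabla(\tilde c_1/c_1)=0,\qquad\tilde{\mathbf H}_j/\tilde c_1=\mathbf H_j/c_1.$$

By density, $\tilde\kappa=\kappa$ in $S$. On some ball in each component, $\tilde{\mathbf H}_j-\gamma\mathbf H_j$ vanishes for a constant $\gamma\neq0$. Unique continuation extends this identity to the component and, under the last hypothesis of the theorem, to $\Omega$. ■

*Proof of Theorem 2.2:* Define $q'$ and $V'$ as $q$ and $V$, with the third coil in place of the second. Let $F$ be the differential subfield generated by $q$ and $q'$. By Lemma 3.1 and (3.4),

$$\frac{V'_e\xi_z-V'_z\xi_e}{V_e\xi_z-V_z\xi_e}\in F(\xi).$$

This fraction is reduced. Indeed, $c_1^3(V_eV_z'-V_zV_e')$ is the determinant with rows $(c_j,\mathbf J_{j,e},\mathbf J_{j,z})$, whose nine entries are algebraically independent. The denominator is therefore proportional to a linear form over $F$, and so $f\in F$. Theorem 3.2 now gives the formula. Lemma 4.2, applied to $Q$ times a high power of $c_1$, gives the last assertion. ■

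For analytic tissue, $q$ is analytic wherever $c_1\ne0$. The next theorem shows that the germs of two images then place no restriction on the value of $\kappa$ at a point. It also rules out a formula like that of Theorem 2.2 in terms of $q$ alone.

**Theorem 5.1** *Let $q$ be analytic near the origin, and let $\kappa'\in\mathbb C\setminus\{0\}$. Then there are an analytic $\kappa$ and two analytic solutions of (2.1) near the origin with $\kappa(0)=\kappa'$, $c_1(0)=1$ and $c_2=qc_1$.*

*Proof:* For both coils, take $\mathbf E_x,\mathbf E_y$ and $\mathbf H$ as unknowns. Use (3.1), with its first equation replaced by $\partial_z\mathbf H_z=-\partial_x\mathbf H_x-\partial_y\mathbf H_y$, and substitute

$$\kappa=\frac{\partial_e\mathbf H_{2,z}-q\,\partial_e\mathbf H_{1,z}-c_1\partial_zq}{i\,e\cdot(\mathbf E_2-q\mathbf E_1)}. \tag{5.2}$$

After $\partial_x\mathbf H_j$ and $\partial_y\mathbf H_j$ are adjoined as unknowns, this is a first order Cauchy–Kovalevskaya system. Solve it with the following data on $z=0$:

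$$(\mathbf E_{1,x},\mathbf E_{1,y})=0,\quad \mathbf H_1=(1,0,0),\quad (\mathbf E_{2,x},\mathbf E_{2,y})=(1,\beta x^2/2),\quad \mathbf H_2=(q,0,\beta x).$$

The quantities $\partial_x\mathbf E_{j,y}-\partial_y\mathbf E_{j,x}-\mathbf H_{j,z}$ vanish initially and have zero $z$-derivative, so (2.1) holds. Since $\partial_zc_j=\partial_e\mathbf H_{j,z}-i\kappa\,e\cdot \mathbf E_j$, (5.2) gives $\partial_z(c_2-qc_1)=0$, and hence $c_2=qc_1$. Finally, $\kappa(0)=\kappa'$ when $\beta=i\kappa'+\partial_zq(0)$. ■

In homogeneous tissue, additional coils do not remove the local ambiguity.

**Theorem 5.2** *Let $\kappa$ be constant near the origin, let finitely many solutions of (2.1) be given, and let $\kappa'\ne0$. Then near the origin the same images are produced by a coefficient $\tilde\kappa(z)$ with $\tilde\kappa(0)=\kappa'$.*

*Proof:* Let $s(z)$ solve $s''+\kappa s=1/s$ with $s(0)^{-2}=\kappa'$, and set $\tilde\kappa=s^{-2}$. Each $c_j$ is analytic and satisfies $(\Delta+\kappa)c_j=0$. There is a local solution of $(\Delta+\kappa)\varphi_j=0$ with $-i\partial_e\varphi_j=c_j$. It is obtained by solving the latter equation for the two Cauchy data on $z=0$ and applying the Cauchy–Kovalevskaya theorem.

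The function $\psi_j=\varphi_j/s$ satisfies $\nabla\cdot(s^2\nabla\psi_j)+\psi_j=0$. It follows that $\tilde{\mathbf H}_j=(\partial_y\psi_j,-\partial_x\psi_j,0)$ and $\tilde{\mathbf E}_j=s^2\nabla\times\tilde{\mathbf H}_j$ solve (2.1) with coefficient $\tilde\kappa$. Their sensitivities are $\tilde c_j=c_j/s$, so $\tilde\rho=s\rho$ reproduces every image. ■

## 6 Applications

In this section, the results are applied first to variational estimation and then to electrical properties tomography.

Suppose that the tissue region $G$ is known and that $\rho\in L^\infty(G)$ is nonzero almost everywhere. Let the two measured images satisfy $\|\mathcal U_j^n-\rho c_j\|_{L^2(G)}\le\delta_n$. No data are given outside $G$. Fix $\epsilon>0$ with $\Re\kappa\ge\epsilon$ in $G$, and consider the cost:

$$\mathcal J_n=\sum_{j=1}^2\|\tilde\rho\tilde c_j-\mathcal U_j^n\|_{L^2(G)}^2+\mu_n\Big(\|\tilde\kappa\|^2_{H^\nu(G)}+\|\tilde\rho\|^2_{L^2(G)}+\sum_{j=1}^2\|\tilde{\mathbf H}_j\|^2_{H^1(\Omega)}\Big). \tag{6.1}$$

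It is minimized subject to $\Re\tilde\kappa\ge\epsilon$ in $G$, $\tilde\kappa=\kappa_0$ outside $G$, and $\nabla\times(\tilde\kappa^{-1}\nabla\times\tilde{\mathbf H}_j)=\tilde{\mathbf H}_j$ in $\Omega$. The high order penalty of [14] is thus placed on the tissue, and Maxwell's equations perform the extrapolation. The following counterpart of [14, Theorem 3.3] requires neither full data support nor a uniform coil.

**Theorem 6.1** *Let the two coils be independent and let $\kappa\in\mathcal G$. Suppose that $0<\mu_n\to0$ and that $\delta_n^2/\mu_n$ is bounded. Then each $\mathcal J_n$ has a minimizer. For any choice of minimizers, $\tilde\kappa^n\to\kappa$ uniformly in $G$, and there are constants $\gamma_n$ with*

$$\lim_{n\to\infty}\|\gamma_n\tilde c_j^{\,n}-c_j\|_{L^2(\Omega)}=0,\qquad j=1,2.$$

*Proof:* The standard compactness argument [8] applies. An admissible sequence with bounded penalty has a weakly convergent subsequence, along which $\tilde\kappa$ converges uniformly and $\tilde{\mathbf H}_j$ converges in $L^2(\Omega)$. The constraints pass to the limit, and the products $\tilde\rho\tilde c_j$ converge as distributions. Weak lower semicontinuity gives a minimizer.

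Comparison with the true solution gives $\min\mathcal J_n\le2\delta_n^2+C\mu_n$. The penalties of the minimizers are therefore bounded, and their residuals tend to zero. Every subsequential limit satisfies the hypotheses of Theorem 2.1 with $S=G$. It thus has tissue $\kappa$ and fields $\gamma\mathbf H_j$ on $\Omega$, for some $\gamma\ne0$. The claims follow with $\gamma_n$ chosen to minimize $\sum_j\|\gamma_n\tilde c^{\,n}_j-c_j\|_{L^2(\Omega)}^2$. ■

In electrical properties tomography, the complex component $c_j$ itself is often taken as the datum [2], [13]. One coil fewer is then needed.

**Theorem 6.2** *For any single coil whose field is nonzero on $\Omega$, the conclusions of Theorem 2.1 hold on a residual set of tissues, with $\gamma=1$, when equality of the images is replaced by $\tilde c_1=c_1$ in $S$. Theorem 2.2 holds for two independent coils when the quotients are replaced by $c_1$ and $c_2$.*

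*Proof:* Replace $q$, $V$ and $Z$ by $c_1$, $\mathbf J_1$ and $\mathbf E_1\times e$. Then (3.4) and Step 1 of Theorem 3.2 are unchanged, and they give $\mathbf J_1\in F^3$. Hence $b,M\in F^3$ without Step 2, and Step 3 gives $\kappa$ and $\mathbf H_1$. Lemma 4.3 used only the boundedness of $Z$ in $H^\nu(A)$, so it remains valid. In place of (5.1), (2.3) gives

$$Z\cdot\nabla\kappa=\tilde Z\cdot\nabla\tilde\kappa+(\tilde\kappa-\kappa)c_1.$$

The rest of the proof of Theorem 2.1 applies, with $\gamma=1$ because $\tilde c_1=c_1$. For two coils, $\langle c_2\rangle/\langle c_1\rangle$ is a reduced fraction with denominator $\xi\cdot(\mathbf J_1\times e)$. It yields $f$ as in the proof of Theorem 2.2. ■

## 7 Summary

The question of whether incomplete data define a coil sensitivity has been studied in the full Maxwell model. For generic tissue in a Sobolev class of sufficiently high order, the images from any two independent coils determine the tissue on their support within that class. When the surrounding medium is known, they also determine both sensitivities throughout the domain up to a common constant, and a variational estimate converges to them. Local uniqueness from two images fails in analytic tissue, and in homogeneous tissue it fails for any finite number of images. A third image generically provides a local rational formula. It remains to find the least admissible order $\nu$, to decide whether two images suffice for generic $C^\infty$ tissue, and to obtain formulas of an order low enough for computation.
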